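# Mixtures of centered Gaussians can be hard: a statistical query bound for subspace segmentation and a cryptographic bound for density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** In a standard model of subspace segmentation, each cluster is a zero-mean Gaussian supported on its own subspace. We show that this model contains hard instances even without noise, outliers or missing entries. We construct mixtures of $s\le m^C$ centered Gaussians on $s$ distinct hyperplanes of $R^{m+1}$. A statistical query algorithm needs exponentially many queries or exponentially small tolerance in $m$ to segment them with accuracy above $1/m$. Polynomially many samples suffice if time is unlimited. These instances have unequal weights, and some of their weights and angles are exponentially small. We also prove, under the learning with errors assumption, that no polynomial-time algorithm estimates the density of general mixtures of centered Gaussians, even with polynomially bounded condition numbers. Both results rest on an identity that hides a thin Gaussian among polynomially many other centered Gaussians.

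**Keywords** Subspace segmentation · Gaussian mixture · Mixed linear regression · Statistical query · Learning with errors

**Mathematics Subject Classification** 62H30 · 68Q17 · 68Q32

## 1 Introduction

Subspace segmentation groups data points by the linear subspaces that contain them. Liang, Bai and Lin [17] proposed a convergent splitting method for a low-rank representation model with incomplete and noisy observations. They tested it on points obtained by multiplying subspace bases by Gaussian vectors. Convergence of a solver does not guarantee a correct segmentation. The underlying question is whether any efficient method can segment Gaussian data without conditions on the subspaces and covariances.

**Definition 1** (*Gaussian subspace segmentation*) Let $\mu=\sum_{k=1}^s\alpha_k\mu_k$ be a mixture of centered Gaussians supported on distinct subspaces. A segmentation is a measurable map $h$ from the ambient space to $\{1,\dots,s\}$. Its accuracy is
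$$\mathrm{acc}(h)=\sum_{r=1}^s\max_k\ \alpha_k\mu_k(h=r).$$

This quantity is at least the probability of a correct label under the best matching of labels to clusters.

Existing guarantees are of three kinds.

- Some impose geometric conditions. These include independence for low-rank representation [18], small affinity for sparse representation [22], and random perturbation of the parameters [5,12]. The polynomial-time bounds of [3,8] are informative when the subspaces differ in many dimensions.
- Some concern standard Gaussian data. Separated hyperplanes and mixed linear regressions can then be learned in quasi-polynomial time [7]; see also [6].
- Some allow general subspaces or covariances at a cost exponential or worse in $s$, or in the inverse of the smallest weight [1,16,25]. In particular, Anderson et al. [1] cluster separated centered Gaussians in time polynomial in the dimension when the smallest weight is fixed.

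The known lower bounds do not cover Definition 1. The "parallel pancakes" of [10], and their cryptographic versions [4,13], use components with different means. The hidden hyperplane of [9] is surrounded by a general non-Gaussian distribution. All of these imitate a single Gaussian. A nontrivial mixture of centered Gaussians cannot do so, because its fourth moments reveal that it is a mixture. To our knowledge, no superpolynomial computational lower bound was known for centered mixtures.

We prove two such bounds.

1. There are mixtures of $s\le m^C$ centered Gaussians on distinct hyperplanes of $R^{m+1}$ that are hard for statistical query (SQ) algorithms. With $2^{m/5}$ queries of tolerance $2^{-m/5}$, such an algorithm obtains accuracy above $1/m$ with probability only $O(1/m)$ (Theorem 2). The cost is thus $2^{s^{c}}$ for an absolute constant $c>0$. The instances are noiseless mixed linear regressions. Their weights and regression norms range over exponentially many scales.
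2. Under the learning with errors (LWE) assumption, no polynomial-time algorithm estimates the density of all mixtures of $s$ centered Gaussians with eigenvalues in $[1/s,s]$ (Theorem 4). This bound applies to all algorithms. Its instances have overlapping components.

The main step hides a thin Gaussian inside a fixed *mixture*. Let $u$ be a secret direction and $y=\langle u,z\rangle$. We apply random shears $z\mapsto z+bye$ with $e\perp u$, where the density of $b$ decays like $|b|^{-3}$ over a long range. Far from the origin, their effect is linear in $y^2$ and can be cancelled. Near the origin, they leave a term $y^2\log y^2$. Averaging over $e$ and over the scale of $z$ turns this term into room for thin components.

The use of moment matching and nearly orthogonal hidden directions follows [10,11]. Periodic functions of a hidden direction were used for SQ bounds in [23], and our sampling from LWE adapts ideas of [4,13].

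Section 2 collects the tools. Section 3 gives the construction, and Sections 4 and 5 prove the two lower bounds. Section 6 discusses their scope.

## 2 Preliminaries

Throughout, $m$ is sufficiently large, $C$ and $c$ are positive constants, and poly denotes a positive quantity at most $m^C$. A quantity is *negligible* if it is at most $2^{-m}\,\mathrm{poly}$. For signed measures, $\mu\approx\mu'$ means that the total variation norm of $\mu-\mu'$ is negligible. We write $N_\Sigma$ for the law and density of $N(0,\Sigma)$, $\gamma_v$ for the density of $N(0,v)$ on $R$, and $\gamma=\gamma_1$. We abbreviate $Y=y^2$.

Fix an integer $d\ge2$, on which the exponents in poly may depend. Put $D=m^d$ and $\mathcal I=[D^{-3},1+D^{-3}]$. Let $\mathcal P$ be the space of polynomials $p(v)$ of degree at most $D$, with $\|p\|=\max_{\mathcal I}|p|$. We use three classical facts [20].

- Markov's inequality gives $\|p'\|\le2D^2\|p\|$.
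- On $[0,D^{-3}]$ we have $|p|\le4\|p\|$.
- The Lagrange polynomials $L_0,\dots,L_D$ at the Chebyshev nodes $v_0,\dots,v_D$ of $\mathcal I$ satisfy $\|L_j\|\le2$.

Let $\tilde p(y)$ be obtained from $p$ by replacing $v^j$ with $y^{2j}/(2j-1)!!$. For an even function $a$, define
$$a[p]=\int a(y)\tilde p(y)\,dy,\qquad \|a\|_*=\sup_{\|p\|\le1}|a[p]|,\qquad \mathcal Da=-\tfrac12(ya)'.$$
We write $a\equiv a'$ if $\|a-a'\|_*=0$, that is, if the moments agree up to order $2D+1$. Direct computation gives
$$\gamma_v[p]=p(v),\qquad (Y\gamma_v)[p]=vp(v)+2v^2p'(v),\qquad (\mathcal Da)[p]=a[vp'],\tag{1}$$
$$e^{-\sigma Y}\gamma_v=(1+2\sigma v)^{-1/2}\gamma_{v/(1+2\sigma v)}.\tag{2}$$

We also use Bessel's inequality in the following form. If the Gram matrix of vectors $\phi_u$ has absolute row sums at most $K$, then $\sum_u|\langle q,\phi_u\rangle|^2\le K\|q\|^2$.

**Lemma 1** [21] (i) *A linear functional on $\mathcal P$ that is nonnegative on the polynomials nonnegative on $\mathcal I$ is integration against a finitely supported positive measure on $\mathcal I$.*

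(ii) *The integrals of $k$ real integrable functions against a positive measure are reproduced by a positive measure with at most $k$ atoms.*

**Lemma 2** *Let $F$ be holomorphic off $(-\infty,0]$, with $|F(\zeta)|\le K(|\zeta|^{-1/4}+|\zeta|^3)$ for $|\arg\zeta|\le3\pi/4$. Then $\|F(Y)\gamma_v\|_*\le CKD^9$ for $v\in\mathcal I$.*

*Proof* The function $G(\zeta)=F(\zeta)/(1+\zeta)^4$ is bounded by $CK|\zeta|^{-1/4}$ in the sector. Laplace inversion along the two boundary rays gives
$$G(Y)=\int_0^\infty k(\sigma)e^{-\sigma Y}d\sigma,\qquad |k(\sigma)|\le CK\sigma^{-3/4}.$$
By (1), (2) and Markov's inequality,
$$\|(1+Y)^4e^{-\sigma Y}\gamma_v\|_*\le CD^8(1+2\sigma v)^{-1/2}.$$
Integration in $\sigma$ gives the bound $CKD^8v^{-1/4}\le CKD^9$. □

## 3 The construction

Let $M=D^{10}$ and define $V$ by $\log V=\log2+\psi(M+3/2)$, where $\psi$ is the digamma function. Thus $V$ is of order $M$. A parameter $\kappa\in[1/\mathrm{poly},1]$ will be chosen in Lemma 5. Put $\bar Y=Y+\kappa$ and $\epsilon=1/(m-1)$.

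### 3.1 The shear identity

**Lemma 3** *There is an explicit positive measure $\pi$ on $(0,\infty)$, independent of $\kappa$ and of mass $1\le\Lambda_0\le\mathrm{poly}$, with the following property. Put $\varphi(\zeta)=\int e^{-\beta\zeta}\pi(d\beta)$, $\xi=\omega^2/2$ and $\bar\xi=\xi+\kappa$. For $0<\eta\le V$, the function*
$$e^{-\xi}\Big(\varphi(\eta\bar\xi)-\frac\eta V\varphi(V\bar\xi)-\Lambda_0\Big(1-\frac\eta V\Big)-\bar\xi\,\eta\log\frac\eta V\Big)\tag{3}$$
*of $\omega\in R$ is the Fourier transform of a measure of negligible norm.*

*Proof* Let $\beta_0=1/(8V)$. Differentiating twice in $\zeta$ shows that, for a constant $c_1$,
$$\zeta\log\zeta=c_1\zeta+\int_0^{\beta_0}\frac{e^{-\beta\zeta}-1+\beta\zeta}{\beta^2}\,d\beta+\int_{\beta_0}^\infty\frac{e^{-\beta\zeta}-1}{\beta^2}\,d\beta .$$
Let $\beta_1,\dots,\beta_m$ and $\lambda_1,\dots,\lambda_m$ be the Gauss–Legendre nodes and weights on $[0,\beta_0]$. Define
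$$\pi=\sum_{i=1}^m\lambda_i\beta_i^{-2}\delta_{\beta_i}+\beta^{-2}1_{\beta>\beta_0}\,d\beta .$$
Since $\beta_i\ge c\beta_0/m^2$, its mass is polynomial. Moreover,
$$\varphi(\zeta)=\Lambda_0+\zeta\log\zeta-c_2\zeta+E(\zeta),$$
where $c_2$ is a constant and $E$ is the quadrature error in the first integral.

The function $e^{-\xi}e^{-\beta\eta\bar\xi}$ is the Fourier transform of $e^{-\beta\eta\kappa}\gamma_{1+\beta\eta}$. The latter is a bounded holomorphic $L^1$-valued function of $\beta$ on $|\beta|\le4\beta_0$. The quadrature is exact through degree $2m-1$. Hence $e^{-\xi}E(\eta\bar\xi)$ is the transform of a measure of norm at most $CV4^{-2m}$. All terms of (3) that do not involve $E$ cancel. □

Let $u\in R^m$ be a unit vector and $y=\langle u,z\rangle$. Denote by $[a]$ the measure on $R^m$ that has density $a$ in the coordinate $y$ and is standard Gaussian on $u^\perp$. In particular, $[\gamma]=N_I$.

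The *frame* of $u$ is the following distribution on unit vectors $e\perp u$. Choose $i<j$ with probability $(u_i^2+u_j^2)/(m-1)$, and normalize $u_je_i-u_ie_j$, where the $e_i$ are the standard basis vectors. Then
$$\mathbb E_e\,ee^T=\epsilon(I-uu^T).\tag{4}$$

We use three positive linear operators on measures.

- $\mathcal S$ averages the dilations $z\mapsto\sqrt\rho\,z$ over $\rho\in(0,1)$.
- $K_e$ is convolution with $V^{-1}\int e^{-\beta V\kappa}N_{\beta Vee^T}\,\pi(d\beta)$.
- $T_e$ integrates the following operation against $\pi(d\beta)$. Multiply the measure by $e^{-\beta\kappa\bar Y}$. Then move $z$ to $z+(by+b')e$, with independent $b\sim N(0,\beta)$ and $b'\sim N(0,\beta\kappa)$.

All three map centered Gaussians to positive mixtures of centered Gaussians. The operators $\mathcal S$ and $K_e$ do not depend on $u$.

Fix $y$ and take the Fourier transform on $u^\perp$, with $\xi=\langle e,\omega\rangle^2/2$. Then $K_e$ is multiplication by $\varphi(V\bar\xi)/V$, and $T_e$ is multiplication by $\varphi(\bar Y\bar\xi)$.

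Set
$$\mathcal M_1=\mathcal S\,\mathbb E_eK_e,\qquad \mathcal M_2=\mathcal S,\qquad \mathcal M_3=\mathrm{Id}.$$
For a function $a(y)$, write $H=\bar Y\log(\bar Y/V)\,a$ and define
$$\mathcal K_1a=\bar Ya,\qquad \mathcal K_2a=\Lambda_0(1-\bar Y/V)a+\kappa H+\epsilon(H+\mathcal DH),\qquad \mathcal K_3a=-\epsilon H .$$

**Lemma 4** *Let $a$ be even and continuously differentiable off zero, with $|a|+|ya'|\le\mathrm{poly}\cdot e^{-Y/3}$. Then*
$$\mathcal S\,\mathbb E_eT_e[a]\approx\sum_{i=1}^3\mathcal M_i[\mathcal K_ia].\tag{5}$$

*Proof* Apply Lemma 3 for each $y$, with $\eta=\bar Y$. The region $\bar Y>V$ contributes negligibly, by the decay of $a$. Averaging over $e$ and using (4) gives
$$\mathbb E_eT_e[a]\approx\mathbb E_eK_e[\bar Ya]+[\Lambda_0(1-\bar Y/V)a+\kappa H]+\epsilon\{H\}.$$
Here $\{H\}$ is $[H]$ with its transform on $u^\perp$ multiplied by $\|\omega\|^2/2$.

Let $\mathcal R_\rho$ denote dilation by $\sqrt\rho$. Differentiating Fourier transforms gives
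$$\partial_\rho\big(\rho\,\mathcal R_\rho[H]\big)=\mathcal R_\rho\big([H+\mathcal DH]-\{H\}\big).$$
Integration over $(0,1)$ yields $\mathcal S\{H\}=\mathcal S[H+\mathcal DH]-[H]$, and (5) follows. □

### 3.2 Positivity

The next lemma cancels the three terms in (5) by *positive* mixtures, with room to spare.

**Lemma 5** *There are $\kappa,\delta_1\ge1/\mathrm{poly}$, $\Lambda\le\mathrm{poly}$, and positive mixtures $A,B_1,B_2,B_3$ of the densities $\gamma_v$, $v\in\mathcal I$, of polynomial mass, such that*
$$B_i+\mathcal K_iA\equiv\Lambda\gamma,\qquad i=1,2,3.$$
*Each $B_i$ gives weight at least $\delta_1$ to each of $\gamma_{v_0},\dots,\gamma_{v_D}$.*

*Proof* Put
$$\delta=(\Lambda_0D^{17})^{-1},\qquad \kappa=\delta D^{-5},\qquad A=\gamma+\delta\int_{D^{-3}}^1\gamma_v\,dv.$$
Let $p\in\mathcal P$ be nonnegative on $\mathcal I$, with $\|p\|=1$. We claim that, for some $\delta_0\ge1/\mathrm{poly}$ and $C_1\le\mathrm{poly}$,
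$$-(\mathcal K_iA)[p]\ge2\delta_0-C_1\big(p(1)+|p'(1)|\big),\qquad i=1,2,3.\tag{6}$$

By Markov's inequality, $p\ge1/2$ on a subinterval of $\mathcal I$ of length $1/(4D^2)$. Consequently,
$$\int_{D^{-3}}^1vp\,dv\ge cD^{-4},\qquad \int_0^1\sum_{j<M}c_jv^{j+1/2}p\,dv\ge cD^{-3}\tag{7}$$
whenever $1\le c_j\le2(j+1)^2$. For the second bound, the interval $[0,D^{-3}]$ contributes only $O(D^{-9/2})$.

For $i=1$, (1) and integration by parts give
$$-(\mathcal K_1A)[p]=-p(1)-2p'(1)-\kappa A[p]+\delta\Big(3\int_{D^{-3}}^1vp\,dv-2p(1)+2D^{-6}p(D^{-3})\Big).$$
Since $A[p]\le2$, (7) proves (6) in this case.

For the other two cases, define $\Phi(p)=(Y\log(Y/V)\gamma)[p]$. Gaussian moments give
$$\Phi(v^n)=(2n+1)\big(\psi(n+\tfrac32)-\psi(M+\tfrac32)\big)=(2n+1)\Big(r_n-\sum_{j=0}^{M-1}\frac1{n+j+3/2}\Big),$$
where
$$r_n=\int_0^1v^{M+1/2}\,\frac{1-v^n}{1-v}\,dv .$$
By Markov's inequality, the functional $v^n\mapsto(2n+1)r_n$ has norm $O(D^4/M)$ on $\mathcal P$. Partial fractions in $n$ now give
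$$\Phi(p)=-2Mp(1)+\sum_{j<M}(2j+2)\int_0^1v^{j+1/2}p\,dv+O(D^4/M),\tag{8}$$
$$-\Phi(p+vp')=2Mp'(1)-M(M-1)p(1)+\sum_{j<M}(j+1)(2j+1)\int_0^1v^{j+1/2}p\,dv+O(D^6/M).\tag{9}$$
Both integral kernels are positive. By (7), their contributions are at least $cD^{-3}$, which dominates the remainders.

Let $H=\bar Y\log(\bar Y/V)A$. Lemma 2 and the identity
$$\bar Y\log\bar Y-Y\log Y=\int_0^\kappa(1+\log(Y+x))\,dx$$
show that the functionals $H[\cdot]$ and $\Phi$ differ by $O(\delta D^{10})$ in norm. Therefore
$$-(\mathcal K_3A)[p]=\epsilon\Phi(p)+O(\delta D^{10}),$$
$$-(\mathcal K_2A)[p]=-\epsilon\Phi(p+vp')-\Lambda_0\Big(p(1)-\frac{p(1)+2p'(1)}V\Big)+O(\Lambda_0\delta D^{12}).$$
The errors are $O(D^{-5})$, while $\epsilon D^{-3}\ge D^{-4}$. Thus (8) and (9) prove (6).

For $0<x\le D^{-3}$, the inequalities $p(1\pm x)\ge0$ and $\|p''\|\le4D^4$ give
$$|p'(1)|\le p(1)/x+2D^4x.$$
Choose $x\ge1/\mathrm{poly}$ with $2C_1D^4x\le\delta_0$, and put $\Lambda=C_1(1+1/x)$. Then $(\Lambda\gamma-\mathcal K_iA)[p]\ge\delta_0$.

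Finally put $\delta_1=\delta_0/(D+1)$, and apply Lemma 1(i) to
$$p\mapsto(\Lambda\gamma-\mathcal K_iA)[p]-\delta_1\sum_jp(v_j).$$
Adding back $\delta_1\sum_j\gamma_{v_j}$ gives $B_i$. Its mass is polynomial, as one sees by taking $p=1$. □

To put every component on a hyperplane, we shall add a coordinate $t=\pm e^\ell y$. Then $\tau=\log|t|$ equals $\ell+\log|y|$. We need weights for $\ell$ under which $\tau$ does not reveal the low moments of $y$.

It is convenient to work on the circle $\mathbb T=R/\Theta\mathbb Z$ with normalized measure. Define
$$f(\tau)=\cos^{2m}(\pi\tau/\Theta)+4^{-m}.$$

**Lemma 6** *There are $\Theta$ with $12m\le\Theta\le\mathrm{poly}$ and real trigonometric polynomials $g_{ij}$ on $\mathbb T$, of degree at most $m$ and with $|g_{ij}|\le\delta_1f/2$, such that*
$$A^\tau=A\,f(\tau-\log|y|),\qquad B_i^\tau=B_i\,f(\tau-\log|y|)+\sum_{j=0}^D\gamma_{v_j}\,g_{ij}(\tau-\log|y|)$$
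*satisfy $B_i^\tau+\mathcal K_iA^\tau\equiv\Lambda f(\tau)\gamma$ for every $\tau$.*

*Proof* Fix $i$. For complex $|\nu|\le1/2$, we seek coefficients $c_j(\nu)$ with
$$|y|^{-\nu}\Big(B_i+\sum_jc_j(\nu)\gamma_{v_j}\Big)+\mathcal K_i\big(|y|^{-\nu}A\big)\equiv\Lambda\gamma.\tag{10}$$
Testing against $L_0,\dots,L_D$ gives a linear system $W(\nu)c(\nu)=r(\nu)$. Its entries are holomorphic, and they are polynomially bounded by Lemma 2 and (1). Moreover $W(0)=I$, and $r(0)=0$ by Lemma 5.

Cauchy's estimates therefore give a holomorphic solution on a disc $|\nu|\le\nu_0$, with $\nu_0\ge1/\mathrm{poly}$. It satisfies $c_j(0)=0$ and $|c_j|\le\delta_1/2$. Its Taylor coefficients $c_{jk}$ are real and obey $|c_{jk}|\le\delta_1\nu_0^{-k}/2$.

The $k$th derivative of $\cos^{2m}$ is a sum of $(2m)^k$ terms $\pm\cos^{2m-l}\sin^l$ with $l\le k$. Each term is at most $2^k(\cos^{2m}+4^{-m})$ in absolute value. Hence $|f^{(k)}|\le(4\pi m/\Theta)^kf$.

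Take $\nu_0\le1/2$ common to all three indices $i$, and put $\Theta=8\pi m/\nu_0$. Define $g_{ij}=\sum_{k\ge1}c_{jk}f^{(k)}$. Then $|g_{ij}|\le\delta_1f/2$. Every Fourier mode $e^{\nu\tau}$ of $f$ has $|\nu|\le\nu_0/4$. Multiplying (10) by these modes and their coefficients, and summing, proves the lemma. □

### 3.3 A finite mixture

Call $\Sigma=\rho\Sigma'$ *admissible* for $(u,e)$ if the following conditions hold:

- $2^{-m}\le\rho\le1$ and $u^T\Sigma'u\le1.1$;
- $\Sigma'$ is the identity on $\{u,e\}^\perp$;
- the eigenvalues of $\Sigma'$ lie in $[1/\mathrm{poly},\mathrm{poly}]$.

Such a matrix is specified by $\rho$ and a $2\times2$ block in the basis $(u,e)$. Below, the operators $\mathcal M_i$ act on $z$ for each fixed $\tau$.

**Theorem 1** *There are polynomially many weights $p_j>0$, admissible matrices $\Sigma_j(u,e)$, and positive trigonometric polynomials $w_j$ of degree at most $m$ and mean one, such that for every unit vector $u$,*
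$$\mathbb E_e\sum_jp_jN_{\Sigma_j(u,e)}(z)\,w_j(\tau-\log|y|)\approx\sum_{i=1}^3\mathcal M_i\big[\Lambda f(\tau)\gamma+R_i^\tau\big].\tag{11}$$
*The weights, the parameters of $\Sigma_j$, and the functions $w_j$ and $R_i^\tau$ do not depend on $(u,e)$. The residuals satisfy $R_i^\tau\equiv0$ and $\int(R_i^\tau)^2/\gamma\le\mathrm{poly}$. Each $w_j(\ell)$ is negligible for $\Theta/3\le|\ell|\le\Theta/2$.*

*Proof* Put $R_i^\tau=B_i^\tau+\mathcal K_iA^\tau-\Lambda f(\tau)\gamma$. By Lemma 6, $R_i^\tau\equiv0$. Also $|R_i^\tau|\le\mathrm{poly}\cdot e^{-0.3Y}$, which gives the integral bound. By Lemma 4, the right side of (11) is within negligible distance of
$$\mathcal S\,\mathbb E_eT_e[A^\tau]+\sum_i\mathcal M_i[B_i^\tau].\tag{12}$$

By Lemmas 5 and 6, (12) is a positive mixture of measures $N_\Sigma(z)w(\tau-\log|y|)$. Each $w$ is within a constant factor of a multiple of $f(\cdot+\frac12\log\rho)$.

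We discard the parts with $\rho<2^{-m}$, with $\beta>m/\kappa^2$, or with $b^2>2m\beta$. Their mass is negligible, and the remaining covariances are admissible. The function $f$ is negligible for $\Theta/4\le|\ell|\le\Theta/2$ and has mean at least $1/(2m+1)$. The shift $\frac12|\log\rho|$ is at most $\Theta/12$. This gives the asserted decay of $w$ after normalization.

It remains to make the mixture finite. For fixed $(u,e)$, the precision matrices lie in a four-dimensional linear space. Divide their range into polynomially many cells, each with a center $\Sigma_0$ such that
$$\big\|\Sigma_0^{1/2}(\Sigma^{-1}-\Sigma_0^{-1})\Sigma_0^{1/2}\big\|_{\mathrm{op}}\le1/(4m).$$
Within a cell,
$$N_\Sigma=\Delta\,N_{\Sigma_0}e^{-X},\qquad \Delta=(\det\Sigma_0/\det\Sigma)^{1/2}\le2,\qquad X=\tfrac12z^T(\Sigma^{-1}-\Sigma_0^{-1})z .$$
Truncating the exponential after degree $m$ changes this density in $L^1$ by at most $2^{1-m}\,\mathbb E_{N_{\Sigma_0}}e^{2|X|}\le2^{2-m}$.

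Apply Lemma 1(ii) in each cell to the constant function and to all products of three factors: $\Delta$, a monomial of degree at most $m$ in the four precision parameters, and a real Fourier coefficient of $w$. There are polynomially many such products. The resulting finite mixture preserves the mass and the truncated expansion. By rotational symmetry, one choice of atoms works for all $(u,e)$. □

## 4 Statistical query analysis

An SQ algorithm [11,15] accesses $\mu$ by adaptively choosing measurable functions $q$ with $|q|\le1$. An oracle returns $\int q\,d\mu$ up to a prescribed additive tolerance.

In this section $d=2$, $m$ is a power of two, and $U=\{\pm1/\sqrt m\}^m$. For $u\in U$, the frame chooses a pair $i<j$ uniformly. It then takes the vector $(e_i\pm e_j)/\sqrt2$ orthogonal to $u$, up to an overall sign. If $u'\in U$ and $u'\ne\pm u$, then
$$|\langle u,u'\rangle|\le1-2/m.\tag{13}$$

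**Lemma 7** *For every $q(z,\tau)$ with $|q|\le1$, every $i$, and uniform $u\in U$,*
$$\mathbb E_u\Big|\int q\,d\,\mathcal M_i[R_i^\tau]\Big|\le2^{-m/2}\,\mathrm{poly}.$$

*Proof* There are polynomially many possible frame vectors, so it suffices to treat a fixed $e$. Moving $\mathcal S$ and $K_e$ onto $q$ gives a polynomially bounded function that does not depend on $u$.

The density of $[R_i^\tau]$ with respect to $N_I\times d\tau$ is $\phi_u=(R_i^\tau/\gamma)(\langle u,z\rangle)$. Its Hermite expansion has no terms of degree at most $2D$. Hence
$$|\langle\phi_u,\phi_{u'}\rangle|\le|\langle u,u'\rangle|^{2D}\,\mathrm{poly}.$$
By (13) and $D=m^2$, the Gram matrix has polynomially bounded row sums. Bessel's inequality completes the proof. □

Fix a frame vector $e$ and an index $j$ from Theorem 1. For $u\in U$ orthogonal to $e$, write $\Sigma_u=\Sigma_j(u,e)$ and define
$$Q_u(\ell)=\int q(z,\ell+\log|y|)\,N_{\Sigma_u}(dz),\qquad \ell\in\mathbb T.$$

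**Lemma 8** *There is an integer $n_1$ with $m\le n_1\le\mathrm{poly}$ such that the following holds for all $|q|\le1$. If $Q_u^{\rm hi}$ is the part of the Fourier series of $Q_u$ above degree $n_1$, then $\sum_u\|Q_u^{\rm hi}\|_2^2\le\mathrm{poly}$.*

*Proof* A positive semidefinite $2\times2$ matrix $G$ satisfies $G\preceq\mathrm{diag}(\frac54G_{11},5G_{22})$. Thus we can choose $\Sigma_0=\rho(I+\lambda ee^T)$, with polynomial $\lambda$ and independent of $u$, so that
$$\Sigma_0/\mathrm{poly}\preceq\Sigma_u\preceq\tfrac32\Sigma_0 .$$
For real $\nu$, put $\phi_{u,\nu}=|y|^{\mathrm i\nu}N_{\Sigma_u}/N_{\Sigma_0}$. In $L^2(N_{\Sigma_0})$,
$$\langle\phi_{u,\nu},\phi_{u',\nu}\rangle=Z'\ \mathbb E_{N_{\Sigma_*}}|y/y'|^{\mathrm i\nu},\qquad \Sigma_*^{-1}=\Sigma_u^{-1}+\Sigma_{u'}^{-1}-\Sigma_0^{-1}\succeq\tfrac13\Sigma_0^{-1},$$
where $y'=\langle u',z\rangle$. The four covariances agree outside the span of $u,u',e$. Hence the normalizing factor $Z'$ and the condition number of $\Sigma_*$ are polynomially bounded.

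Suppose $u'\ne\pm u$. By (13), the correlation of $y$ and $y'$ under $N_{\Sigma_*}$ is $\cos\vartheta$, where $\min(\vartheta,\pi-\vartheta)\ge1/\mathrm{poly}$. After normalizing variances, $y/y'$ is Cauchy with location $\cos\vartheta$ and scale $\sin\vartheta$. The Poisson formula in the upper half-plane gives
$$\big|\mathbb E|y/y'|^{\mathrm i\nu}\big|=\frac{\cosh(\nu(\pi/2-\vartheta))}{\cosh(\pi\nu/2)}\le2e^{-|\nu|\min(\vartheta,\pi-\vartheta)}.$$
For $|\nu|$ above a polynomial threshold, the Gram matrix of the $\phi_{u,\nu}$ therefore has polynomially bounded row sums.

Let $\hat q_k(z)$ be the Fourier coefficients of $q$ in $\tau$. The $k$th coefficient of $Q_u$ is $\int\hat q_k\,\phi_{u,2\pi k/\Theta}\,dN_{\Sigma_0}$. Apply Bessel's inequality for each $|k|>n_1$, and use $\sum_k\|\hat q_k\|^2\le1$. □

We can now generate the hard instance. Put $n=5m^2n_1$ and $Z=\sum_jp_j$. Comparing total masses in (11) gives $Z\ge1/\mathrm{poly}$.

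**Algorithm 1: Generation of a hard instance**

**Step 1** Choose $u$ uniformly from $U$. For each row $\chi$ of a Hadamard matrix of order $m$, let $u^\chi$ be the entrywise product of $u$ and $\chi$.

**Step 2** Form one *piece* for each $\chi$, each coordinate pair, and each index $j$ in Theorem 1. Give it weight $\bar p=p_j/\big(Zm\binom m2\big)$. Let $e$ be the corresponding frame vector of $u^\chi$.

**Step 3** For each piece, choose an independent uniform offset $o\in\mathbb T$. Represent the points $\ell_l=o+l\Theta/n$, $1\le l\le n$, in $(-\Theta/2,\Theta/2]$.

**Step 4** For each piece, each $l$ and each sign, include the law of
$$\big(z,\ \pm e^{\ell_l}\langle u^\chi,z\rangle\big),\qquad z\sim N_{\Sigma_j(u^\chi,e)},$$
with weight $\bar p\,w_j(\ell_l)/(2n)$.

The weights sum to one, since the grid integrates $w_j$ exactly.

**Theorem 2** *For every sufficiently large power of two $m$, Algorithm 1 produces a random mixture $\mu=\sum_{k=1}^s\alpha_k\mu_k$ on $R^{m+1}$, with $s\le m^C$, that has the following properties.*

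(i) *Each $\mu_k$ is the law of $(z,\langle\theta_k,z\rangle)$, where $z$ is a centered Gaussian of condition number at most $m^C$. The vectors $\theta_k$ are distinct almost surely, and $|\log\|\theta_k\||\le m^C$.*

(ii) *Consider any SQ algorithm making at most $2^{m/5}$ queries of tolerance $2^{-m/5}$. There is a valid oracle for which, with probability $1-O(1/m)$, the segmentation it returns has accuracy at most $1/m$. With the same probability, a unit vector $x$ that it returns satisfies $|\langle x,\theta_k\rangle|\le m^{-1/4}\|\theta_k\|$ for all $k$.*

*Proof* Part (i) follows from admissibility and the independent continuous offsets.

For (ii), associate with a query $q(z,t)$ the function
$$\bar q(z,\tau)=\tfrac12\sum_\pm q(z,\pm e^\tau),\qquad -\Theta/2<\tau\le\Theta/2,$$
extended periodically. The event $|\ell_l+\log|y||\ge\Theta/2$ has negligible probability under $\mu$. Indeed, weights with $|\ell_l|\ge\Theta/3$ are negligible. Also, admissibility and $\Theta\ge12m$ make $|\log|y||\ge\Theta/6$ negligibly likely.

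Up to negligible error, a piece thus contributes $\bar p\,n^{-1}\sum_lw(\ell_l)Q(\ell_l)$ to $\int q\,d\mu$. Here $w=w_j$, and $Q$ is formed from $\bar q$ as in Lemma 8.

Write $Q=Q^{\rm lo}+Q^{\rm hi}$. The grid integrates $wQ^{\rm lo}$ exactly, and $\int wQ^{\rm hi}=0$. Since $w$ is nonnegative with mean one, $\|w\|_\infty\le2m+1$. Each $u^\chi$ is uniform on $U$, so Lemma 8 gives
$$\mathbb E\Big|\frac1n\sum_lw(\ell_l)Q(\ell_l)-\int wQ\Big|\le(2m+1)\,\mathbb E\|Q^{\rm hi}\|_2\le2^{-m/2}\,\mathrm{poly}.\tag{14}$$

Replacing all grid sums by integrals gives the left side of (11), averaged over $\chi$ and divided by $Z$. By Lemma 7, the residuals contribute at most $2^{-m/2}\,\mathrm{poly}$ in expectation.

Any two columns of a Hadamard matrix agree in exactly half their entries. After averaging over $\chi$, the frame vector is therefore uniform on all $(e_i\pm e_j)/\sqrt2$, up to sign, whatever $u$ is. Hence the main term of (11) becomes a fixed measure $J_0$. We have proved that
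$$\mathbb E\Big|\int q\,d\mu-\int\bar q\,dJ_0\Big|\le2^{-m/2}\,\mathrm{poly}.\tag{15}$$

Let the oracle answer $\int\bar q\,dJ_0$ whenever this is valid, and answer exactly otherwise. Consider the ideal run in which every answer is $\int\bar q\,dJ_0$. Its queries and output are independent of the instance. By (15), Markov's inequality and a union bound, the actual run differs from it with probability at most $2^{-m/10}\,\mathrm{poly}$.

It remains to treat a fixed output. For a fixed unit vector $x$, Hoeffding's inequality gives
$$\Pr\big(\max_\chi|\langle x,u^\chi\rangle|>m^{-1/4}\big)\le2m\,e^{-\sqrt m/2}.$$

For a fixed segmentation $h$, let $Q_r$ be formed from the query $1_{\{h=r\}}$. A component of a given piece places mass at most $\bar p\,w(\ell_l)Q_r(\ell_l)/n$ in part $r$, up to negligible error. The trigonometric polynomial $wQ_r^{\rm lo}$ has degree at most $2n_1$. Therefore
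$$\|wQ_r^{\rm lo}\|_\infty\le5n_1\|wQ_r^{\rm lo}\|_1\le5n_1\Big(\int wQ_r+(2m+1)\|Q_r^{\rm hi}\|_2\Big).$$
The high-frequency part satisfies
$$\mathbb E\,\frac1n\max_l|wQ_r^{\rm hi}|(\ell_l)\le(2m+1)\,\mathbb E\|Q_r^{\rm hi}\|_2 .$$
Now sum over $r$ and over the pieces. Since $\sum_r\int wQ_r=1$, we obtain
$$\mathbb E\,\mathrm{acc}(h)\le5n_1/n+2^{-m/2}\,\mathrm{poly}\le2/m^2 .$$
Markov's inequality completes the proof. □

**Remark 1** The obstacle in Theorem 2 is computational. Almost surely, any $m+1$ sample points are linearly independent unless they come from one cluster. Exhaustive search therefore finds every cluster with at least $m+1$ sample points. It correctly groups all but at most $sm$ points of any sample.

**Remark 2** The bound persists if each point passes independently through a known random channel, such as random erasure of entries or additive noise. A query on the output of the channel is a query on its input, after averaging over the channel.

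## 5 Cryptographic hardness

We first show that one fixed distribution can conceal a noisy hyperplane with any integer normal of polynomial size. Call a positive measure *simple* if it is a combination of polynomially many centered Gaussians, with nonnegative weights and eigenvalues in $[1/\mathrm{poly},\mathrm{poly}]$.

**Theorem 3** *Fix an integer $c_0\ge1$. There is a positive measure $J$ on $R^m$ of polynomial mass, whose normalization can be sampled in polynomial time, with the following property. Let $u$ be a unit vector proportional to an integer vector with entries bounded by $m^{c_0}$, and let $m^{-c_0}\le v\le1$. Then*
$$J-N_{I-(1-v)uu^T}$$
*is within negligible distance of a simple measure.*

*Proof* Take $d=c_0+2$ and $\sigma^2=m^{-c_0}/2$. Put $v'=v-\sigma^2(1-v)$, which lies in $\mathcal I$. Replace $B_3$ by
$$B_3-\frac{\delta_1}2\sum_jL_j(v')\gamma_{v_j}.$$
This is still a positive mixture, and the subtracted function is equivalent to $\delta_1\gamma_{v'}/2$. The proof of Theorem 1, without the variable $\tau$, shows that
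$$\sum_i\mathcal M_i[\Lambda\gamma+R_i]-\frac{\delta_1}2[\gamma_{v'}]\tag{16}$$
is within negligible distance of a positive combination of polynomially many admissible Gaussians. Here again $R_i\equiv0$ and $\int R_i^2/\gamma\le\mathrm{poly}$.

Let $\mathcal E$ be the set of normalized integer vectors with one or two nonzero entries, bounded by $m^{c_0}$. It has polynomial size and contains the frame of every allowed $u$. We may replace the main term $\Lambda\sum_i\mathcal M_iN_I$ in (16) by
$$J'=\Lambda\Big(\sum_{e\in\mathcal E}\mathcal SK_e+\mathcal S+\mathrm{Id}\Big)N_I .$$
Indeed, this adds only nonnegative multiples of $\mathcal SK_eN_I$, which are discretized as in Theorem 1.

Now add independent noise $N(0,\sigma^2I)$ and divide by $\sqrt{1+\sigma^2}$. This maps $[\gamma_{v'}]$ to $N_{I-(1-v)uu^T}$. It also makes all eigenvalues at least $1/\mathrm{poly}$.

The same operation multiplies the degree-$k$ Hermite coefficient of $R_i/\gamma$ by $(1+\sigma^2)^{-k/2}$. The smoothed residual therefore has norm at most $(1+\sigma^2)^{-D}\,\mathrm{poly}$, which is negligible. Convolution with $K_e$ commutes with the noise, and dilation by $\sqrt\rho\le1$ only increases the relative noise. Thus all three residual terms are negligible.

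Let $J$ be $2/\delta_1$ times the image of $J'$. Its definition is explicit and gives a polynomial-time sampler. □

We use the following standard form of LWE. Let $n=m-1$, and let $q\in[n^3,2n^3]$ be prime. The entries of a secret $x^*\in\mathbb Z^n$ and the errors are independent $N(0,n)$ variables rounded to integers. The *LWE assumption* says that no polynomial-time algorithm distinguishes, with constant advantage, polynomially many pairs
$$(a,b)=(a,\ \langle a,x^*\rangle+\text{error}\bmod q),\qquad a\text{ uniform in }\mathbb Z_q^n,$$
from uniform pairs. It follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors [2,19]. As usual, real numbers are represented with polynomially many bits.

**Theorem 4** *Under the LWE assumption, no algorithm running in time polynomial in $m$, $s$ and $1/\varepsilon$ has the following guarantee. Given samples from any mixture of at most $s$ centered Gaussians in $R^m$ with eigenvalues in $[1/s,s]$, it returns, with probability $2/3$, an efficiently evaluable density within total variation distance $\varepsilon$ of the mixture.*

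*Proof* With probability $1-o(1)$, the secret is nonzero and its entries are bounded by $n$. Fix such a secret. Write a point of $R^m$ as $(z,t)$ with $z\in R^n$, and put $w=m^2\langle x^*,z\rangle$. By Poisson summation,
$$g(z,t):=\sum_{k\in\mathbb Z}(-1)^k\gamma(w-kt)=\sum_{j\ge1\text{ odd}}P_j(t)\cos(\pi jw/t),\qquad P_j(t)=\frac2{|t|}e^{-\pi^2j^2/(2t^2)}.$$
An integral comparison gives $\sum_jP_j(t)\le\sqrt{2/\pi}<1$.

Under $N_I$, the variance of $w$ is at least $m^4$. Hence $\mathbb Eg$ is negligible. For $1\le t\le2$, the cosines are nearly orthogonal, so $\mathbb E|g|\ge\mathbb Eg^2\ge c$.

*Truncating the sum.* Put $K=m^6$ and $\chi_k=\Pr(|k+S|\le K)$, where $S+m$ is binomial with parameters $2m$ and $1/2$. We claim that
$$gN_I\approx\sum_k(-1)^k\chi_k\,\gamma(w-kt)\,N_I.\tag{17}$$
Both multipliers of $N_I$ are polynomially bounded, and $|w|\le m^{9/2}$ except with negligible probability.

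For $|t|\ge1/m$, the claim follows from Gaussian decay, because $\chi_k=1$ for $|k|\le K-m$.

For $|t|<1/m$, the Poisson formula shows that $g$ is negligible. Put $F(k)=\gamma(w-kt)$, and let $\nabla^2$ be the centered second difference. The truncated sum equals
$$\sum_{|k|\le K}(-1)^k\big((-\nabla^2/4)^mF\big)(k).$$
Each term is at most $|t|^{2m}\|\gamma^{(2m)}\|_\infty\le(2/m)^m$ in absolute value. This proves (17).

Let $x_k=(m^2x^*,-k)$. By (2), $\gamma(w-kt)N_I$ is a multiple, at most one, of the Gaussian with variance $1/(1+\|x_k\|^2)$ along $x_k$ and variance one in the orthogonal directions. Theorem 3 applies to all these Gaussians with $c_0=13$.

There are $K'=2(K+m)+1$ terms in (17). For $\lambda\ge-1$, we can write $J+\lambda N_\Sigma=(J-N_\Sigma)+(1+\lambda)N_\Sigma$. Consequently, for every $\lambda\in[0,1]$, the normalization $\mu^{(\lambda)}$ of
$$K'J+(1+\lambda g)N_I$$
is within negligible distance of a simple probability measure. If $\lambda\ge1/2$, its distance from $\mu^{(0)}$ is at least $1/\mathrm{poly}$.

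*Sampling from LWE.* Draw $t\sim N(0,1)$; we may ignore the event $|t|>m$. Choose an odd $j$ with probability $P_j(t)$. If none is chosen, draw $z\sim N_I$ and accept $(z,t)$ with probability $1/2$.

Otherwise put $\omega=jm^2/(2|t|)\ge m/2$. Consider independent standard Gaussian vectors $z,z'$ and the rounded vector
$$\bar a=\lfloor q\omega z+\sqrt m\,z'\rceil .$$
Its residue modulo $q$ is within negligible distance of uniform. Given an input pair $(a,b)$, sample $z$ conditionally on $\bar a=a\bmod q$. Coordinatewise rejection sampling does this in polynomial time. Accept $(z,t)$ with probability $(1+\cos(2\pi b/q))/2$.

For $|\theta|\le1/2$, expand the periodic function $X\mapsto e^{2\pi\mathrm i\theta(\lfloor X\rceil-X)}$ in a Fourier series. For $X\sim N(\bar x,m)$, this gives
$$\mathbb E\,e^{2\pi\mathrm i\theta\lfloor X\rceil}=\frac{\sin\pi\theta}{\pi\theta}\,e^{-2\pi^2m\theta^2}e^{2\pi\mathrm i\theta\bar x}+O(e^{-\pi^2m/2}).$$
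Apply this coordinatewise with $\theta=x_i^*/q$, and include the symmetric LWE error. Up to negligible error in the joint law,
$$\mathbb E[\cos(2\pi b/q)\mid z,t,j]=\lambda\cos(\pi jw/t).$$
The factor $\lambda$ does not depend on $z,t,j$. It lies in $[1/2,1]$, because $m\|x^*\|^2/q^2=o(1)$ and the error is small compared with $q$.

The accepted points therefore have law within negligible distance of $(1+\lambda g)N_I$. For uniform input pairs, their law is within negligible distance of $N_I$. Mixing with samples from $J$ produces $\mu^{(\lambda)}$ or $\mu^{(0)}$, respectively.

*The distinguisher.* Suppose that the stated learner exists. Choose polynomial $s$ large enough for the simple measures above. Choose $\varepsilon\ge1/\mathrm{poly}$ below one tenth of the lower bound on the distance between $\mu^{(\lambda)}$ and $\mu^{(0)}$.

Run the learner on the unknown distribution and on $\mu^{(0)}$, obtaining densities $h$ and $h_0$. With fresh samples, estimate the probability of $\{h>h_0\}$ under both distributions.

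In the LWE case, these probabilities differ by at least $6\varepsilon$ whenever both runs succeed. This happens with probability at least $4/9-o(1)$. In the uniform case, their difference is negligible. This contradicts the LWE assumption. □

## 6 Conclusion

Zero means do not make Gaussian mixtures easy in general. In the SQ model, segmenting exact Gaussian hyperplane clusters can cost $2^{s^c}$, even for accuracy $1/m$. Under LWE, centered mixtures with polynomial condition numbers admit no polynomial-time density estimator. The same shear identity drives both results.

The two theorems have different scopes. Theorem 2 concerns SQ algorithms, and lower bounds in restricted models can fail for other methods [14]. Its instances contain exponentially small weights and angles, so it says nothing about the dependence on the smallest weight in [1]. Theorem 4 concerns all polynomial-time algorithms, but its task is density estimation for overlapping components, such as those in probabilistic subspace models [24]. We have not optimized the exponents.

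We leave two questions open. Can the segmentation bound be based on LWE? Does a superpolynomial bound remain true when all weights and angles are at least inverse polynomial?
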